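# Classification Under Random Label Noise: The Exact Regularization Path of MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-part Minimum Description Length (MDL) chooses a classifier by minimizing $\lambda\cdot\mathrm{length}(\text{classifier})+\mathrm{length}(\text{labels}\mid\text{classifier})$. Zhu and Srebro determined its worst-case limiting error for every $\lambda$ in the agnostic setting. They left open the well-specified setting, where the labels of a true classifier are flipped independently with probability $p$. We settle that case.

For $0<\lambda<1$, the worst-case limiting error is $p+(1-2p)\delta$, where $\delta>p$ solves $\mathrm{KL}(p\|\delta)=(\lambda^{-1}-1)H(p)$. It tends to $2p(1-p)$ as $\lambda\uparrow1$ and drops to $p$ at $\lambda=1$. At $\lambda=1$, the worst-case excess error after $m$ examples has exact order $\min\{1,e^{C}/(w_0\sqrt m)\}$, where $w_0\le1/2$ is the prior weight of the true classifier and $C$ is the optimization slack. We also determine the path for every distribution of noise rates, apart from its values at jumps. The proofs build on the likelihood-ratio threshold method of Li, Mao, Teng and Yang.

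## 1 Introduction

A classifier gives a code for the labels of a training sample: describe the classifier, then say which examples it gets wrong. The MDL principle (Rissanen, 1978) picks the classifier for which this code is shortest. Multiplying the first part of the code by $\lambda>0$ gives a regularization path, which runs from interpolation as $\lambda\to0$ through classical MDL at $\lambda=1$.

In the agnostic setting this path is known. Grünwald and Langford (2007) showed that $\lambda=1$ can be inconsistent. Zhu and Srebro (2025) found the worst-case limiting error for every $\lambda$. When the reference classifier has error $p$ and $\lambda\le1$, it is $1-e^{-H(p)/\lambda}$, with $H$ the binary entropy in nats. Zhu, Ohannessian and Srebro (2026) obtained the same curve for a PAC-Bayes rule.

The hard instances behind this curve are misspecified, since their noise depends on the input. Under plain random label noise, classical theory points to consistency for $\lambda\ge1$ (Barron and Cover, 1991). It gives neither the limiting error for $\lambda<1$ nor a uniform rate at $\lambda=1$. This leaves the following question.

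> *How much does MDL overfit at each regularization strength when its noise model is correct?*

An *instance* consists of a countable class $\mathcal H$ of binary classifiers, positive weights with $\sum_h w_h\le1$, a reference classifier $h_0\in\mathcal H$, and a law for $(X,Y)$. Write
$$K_w(h)=\ln(1/w_h),\qquad w_0=w_{h_0},\qquad L(h)=\mathbb P(h(X)\ne Y).$$
Throughout, $p=L(h_0)\in(0,1/2)$. The *noise rate* is $\eta=\mathbb P(Y\ne h_0(X)\mid X)$, and its law $\zeta$ is the *noise profile*. The instance is *well specified* if $\eta\equiv p$.

If $h$ makes $k_h$ mistakes on $m$ i.i.d. examples, its score is
$$J_\lambda(h)=\lambda K_w(h)+\ln\binom{m}{k_h\wedge\lfloor m/2\rfloor}.$$
A *selector with slack* $C_m\ge0$ returns a classifier $\hat h_m$ with $J_\lambda(\hat h_m)\le\min_hJ_\lambda(h)+C_m$. Exact MDL has $C_m=0$. We use the notation
$$H(a,b)=-a\ln b-(1-a)\ln(1-b),\qquad H(a)=H(a,a),\qquad a\star b=a(1-b)+(1-a)b.$$

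### 1.1 Our contributions

For $0<\lambda<1$, let $\delta_\lambda$ be the unique solution in $(p,1)$ of $H(p,\delta)=H(p)/\lambda$. Define
$$\ell_\lambda(p)=\begin{cases}p+(1-2p)\delta_\lambda,&0<\lambda<1,\\ p,&\lambda\ge1.\end{cases}$$

**Theorem 1.1 (The well-specified path).** *Let $\lambda\ne1$.*

*(a) For each $\ell>\ell_\lambda(p)$ there is $\gamma=\gamma(p,\lambda,\ell)>0$ such that every selector on every well-specified instance satisfies*
$$\mathbb P\big(L(\hat h_m)\ge\ell\big)\le e^{-\gamma m}\qquad\text{whenever }\gamma m\ge1+\lambda K_w(h_0)+C_m.\tag{1}$$

*(b) For each $\ell<\ell_\lambda(p)$ there is a well-specified instance on which every selector with $C_m=o(m)$ has $\liminf_mL(\hat h_m)\ge\ell$ almost surely.*

Since (1) is uniform over instances with a given $w_0$, the worst-case limit is the same whether the instance is fixed or may change with $m$.

For $\lambda<1$, the weighted AM–GM inequality gives
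$$1-\ell_\lambda(p)=p\delta_\lambda+(1-p)(1-\delta_\lambda)\ge e^{-H(p)/\lambda}.$$
So the new curve lies strictly below the agnostic one, except at $\lambda=H(p)/\ln2$, where both equal $1/2$. For $p=0.1$ and $\lambda\uparrow1$, the two limits are $0.18$ and about $0.278$.

The path jumps at $\lambda=1$, where terms of lower order decide the outcome.

**Theorem 1.2 (The critical point).** *Let $\lambda=1$. Every selector on every well-specified instance satisfies the following.*

*(a) For a constant $A=A(p)$ and all $m\ge1$,*
$$\mathbb E L(\hat h_m)-p\le\frac{A\,e^{C_m}}{w_0\sqrt m}.$$

*(b) If $C_m$ is bounded, then $L(\hat h_m)\to p$ almost surely.*

*(c) If $C_m-\frac12\ln m$ is bounded above, then $L(\hat h_m)\to p$ in probability.*

**Proposition 1.3 (Sharpness at the critical point).** *Let $\lambda=1$. In each case below, some well-specified instance and some selector have the stated behavior.*

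*(a) Given $m\ge m_0(p)$, $w_0\le1/2$ and $C_m$, the expected excess error is at least $c(p)\min\{1,e^{C_m}/(w_0\sqrt m)\}$, where $c(p)>0$.*

*(b) Given any $C_m\to\infty$, almost sure convergence to $p$ fails.*

*(c) Given any $C_m$ with $\sup_m(C_m-\frac12\ln m)=\infty$, convergence to $p$ in probability fails.*

Thus classical MDL is uniformly consistent, but can need order $w_0^{-2}$ examples. This is exponential in the description length of the truth. For any fixed $\lambda>1$, Theorem 1.1 shows that a linear number suffices.

For the Kolmogorov prior, the path is a single step. Let inputs be infinite bit strings, and let $\mathcal H$ consist of all classifiers that read finitely many bits. Put $w_h=2^{-K(h)}$, where $K(h)$ is the length of a shortest prefix-free program for $h$. Let $b_m$ be the number of leading bits needed to distinguish the first $m$ inputs.

**Theorem 1.4 (The Kolmogorov prior).** *Suppose this instance is well specified and $\ln b_m=o(m)$ almost surely, as holds for uniform input bits. If $0<\lambda<1$ and $C_m=o(m)$, then $L(\hat h_m)\to2p(1-p)$ almost surely.*

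Theorem 1.1 follows from a result for arbitrary noise profiles. Put $\ell_{\max}=\mathbb E\max\{\eta,1-\eta\}$. Let $\mathcal D_\ell$ be the set of measurable $\delta:[0,1]\to[0,1]$ with $\mathbb E[\eta\star\delta(\eta)]\ge\ell$. For $p<\ell<\ell_{\max}$ and $0<u<1/2$, define
$$F(u,\ell)=\inf_{\delta\in\mathcal D_\ell}\mathbb E H\big(\eta,u\star\delta(\eta)\big),\qquad R(\varepsilon,\ell)=\sup_{0<u<1/2}\{F(u,\ell)-H(\varepsilon,u)\},$$
$$\Lambda_\zeta(\ell)=\sup_{0\le\varepsilon\le p}\frac{H(p)-H(\varepsilon)}{R(\varepsilon,\ell)}.$$
Informally, $R(\varepsilon,\ell)$ is the description length per example needed to reach training error $\varepsilon$ while the true error stays at least $\ell$.

**Theorem 1.5 (Every noise profile).** *Fix a profile $\zeta$ and $\ell\in(p,\ell_{\max})$.*

*(a) If $\lambda>\Lambda_\zeta(\ell)$, then (1) holds on every instance with profile $\zeta$, for some $\gamma=\gamma(\zeta,\lambda,\ell)>0$.*

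*(b) If $\lambda<\Lambda_\zeta(\ell)$, there is an instance with profile $\zeta$ on which every selector with $C_m=o(m)$ has $\liminf_mL(\hat h_m)\ge\ell$ almost surely.*

For $\eta\in\{0,1\}$ one gets $R(\varepsilon,\ell)=\mathrm{KL}(\varepsilon\|\ell)$, which recovers the agnostic curve. Theorems 1.1 and 1.5 also hold for the PAC-Bayes selectors defined in Section 2.

**Corollary 1.6 (The regularization needed for consistency).** *Suppose $\bar\eta:=\operatorname{ess\,sup}\eta\le1/2$, so that $h_0$ is Bayes optimal. Put*
$$\lambda_c=\sup_{0\le u<\bar\eta}\frac{H(p)-H(\mathbb E[\eta\wedge u])}{\mathbb EH(\eta)-\mathbb EH(\eta\wedge u)}.$$
*Exact MDL is almost surely consistent on every instance with profile $\zeta$ if $\lambda>\lambda_c$. It is inconsistent on some such instance if $\lambda<\lambda_c$. Moreover, $\lambda_c=1$ for constant $\eta$ and $\lambda_c>1$ otherwise, and $\lambda_c$ is finite exactly when $\bar\eta<1/2$.*

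**Table 1.** Limiting error of MDL. The last two rows are proved here.

| Setting | $0<\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| Agnostic, worst prior (Zhu and Srebro, 2025) | $1-e^{-H(p)/\lambda}$ | $1-e^{-H(p)}$ | greater than $p$ |
| Well specified, worst prior | $p+(1-2p)\delta_\lambda$ | $p$, at rate $1/(w_0\sqrt m)$ | $p$ |
| Well specified, Kolmogorov prior as in Theorem 1.4 | $2p(1-p)$ | $p$ | $p$ |

**Related work.** The closest results are those of Grünwald and Langford (2007), Zhu and Srebro (2025), and Zhu, Ohannessian and Srebro (2026). Our lower bounds adapt their construction from independent random features. Manoj and Srebro (2023) obtained the value $2p(1-p)$ for the shortest interpolating program. Theorem 1.4 extends this to all $\lambda<1$, using their observation that a program can memorize noise at its entropy.

Our method comes from work on sequential prediction by Li, Mao, Teng and Yang (2026). They observe that selecting a model forces its likelihood ratio against the truth past a threshold set by its prior weight. They control each such event separately, by a power of the ratio or, at $\lambda=1$, by a stopping argument, and then sum using Kraft's inequality. We follow that scheme with two changes. Away from $\lambda=1$, we replace the truth in the denominator by a reverse information projection in the sense of J. Q. Li (1999). At $\lambda=1$, the fitted noise rate destroys the martingale property, so we stop under an auxiliary mixture.

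A third line is minimum-complexity density estimation. Barron and Cover (1991) proved consistency at $\lambda=1$ and risk bounds for $\lambda>1$. Zhang (2006) showed that $\lambda=1$ has no uniform rate in general. Theorem 1.2 shows that classification under random label noise does have one. Our tilting argument, and the reverse water-filling in Corollary 1.6, come from rate–distortion theory (Cover and Thomas, 2006). The threshold $\frac12\ln m$ parallels the logarithmic redundancy of lossy codes (Zhang, Yang and Wei, 1997).

## 2 Preliminaries

**Noise and disagreement.** Let $W_a(1)=a$ and $W_a(0)=1-a$, and put $\mathrm{KL}(a\|b)=H(a,b)-H(a)$. Define
$$N=Y\oplus h_0(X),\qquad D^h=h(X)\oplus h_0(X),\qquad V^h=D^h\oplus N.$$
Thus $V^h$ indicates a mistake of $h$. Write $\varepsilon_h=k_h/m$, $k_0=k_{h_0}$ and $\varepsilon_0=k_0/m$.

Given $\eta$, the variables $D^h$ and $N$ are independent. With $\delta_h(\eta)=\mathbb P(D^h=1\mid\eta)$, it follows that
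$$L(h)=\mathbb E[\eta\star\delta_h(\eta)],\qquad \mathbb E[W_u(V^h)\mid\eta,N]=W_{u\star\delta_h(\eta)}(N).\tag{2}$$
In a well-specified instance, $\delta_h$ is a number and $L(h)=p+(1-2p)\delta_h$.

**PAC-Bayes selectors.** Let $\bar H(\varepsilon)=H(\varepsilon\wedge\frac12)$, a concave function. For a distribution $Q$ on $\mathcal H$, let $L(Q)$ and $\varepsilon_Q$ be the $Q$-averages of $L(h)$ and $\varepsilon_h$. Put
$$\tilde J_\lambda(Q)=\lambda\,\mathrm{KL}(Q\|w)+m\bar H(\varepsilon_Q),\qquad \mathrm{KL}(Q\|w)=\sum_hQ(h)\ln\frac{Q(h)}{w_h}\ge0.$$
A PAC-Bayes selector returns $Q$ with $\tilde J_\lambda(Q)\le\inf\tilde J_\lambda+C_m$. For a point mass, the usual entropy bounds on binomial coefficients give
$$|J_\lambda(h)-\tilde J_\lambda(h)|\le\ln(m+1).\tag{3}$$

**Feature instances.** Given $\zeta$ and a function $\delta$, let $X=(\eta,D^1,D^2,\dots)$. Here $\eta\sim\zeta$, and the $D^j$ are conditionally i.i.d. Bernoulli$(\delta(\eta))$. Given $X$, let $Y$ be Bernoulli$(\eta)$. The class consists of $h_0\equiv0$ and the *features* $h_j(X)=D^j$.

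Every feature has error $\mathbb E[\eta\star\delta(\eta)]$. Given the sequence $(\eta_i,N_i)$, different features are independent on the sample.

## 3 The limiting error along the regularization path

### 3.1 When $\lambda>\Lambda_\zeta(\ell)$: large error is excluded

The first lemma supplies one denominator that serves for all classifiers.

**Lemma 3.1 (Projected likelihood ratio).** *Fix $u\in(0,1/2)$ and $\ell\in(p,\ell_{\max})$. The infimum defining $F(u,\ell)$ is attained at some $\delta^\circ$. Put $\theta=u\star\delta^\circ$. There is $s=s(\zeta,u,\ell)\ge0$ such that every classifier satisfies*
$$\mathbb E\frac{W_u(V^h)}{W_{\theta(\eta)}(N)}\le e^{-s(L(h)-\ell)}.$$
*In addition, $R(\cdot,\ell)$ is nonincreasing and $R(p,\ell)>0$.*

**Proof idea of Theorem 1.5(a).** Multiply these ratios over the sample and sum with the weights $w_h$. The sum is unlikely to be exponentially large. Hence every classifier with error at least $\ell$ has description length at least about $mR(\varepsilon_h,\ell)$. When $\lambda>\Lambda_\zeta(\ell)$, this cost exceeds its saving on the labels.

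### 3.2 When $\lambda<\Lambda_\zeta(\ell)$: a random feature wins

**Proof idea of Theorem 1.5(b).** Use the feature instance built from $\delta^\circ$. The ratio in Lemma 3.1 now serves as a change of measure. It bounds how many features must be tried before one fits the noise well. The right $u$ comes from raising the fitted Bernoulli likelihood to the power $1/\lambda$ and normalizing.

For constant noise, the threshold has a closed form.

**Lemma 3.2 (Interpolation is the extremal case).** *If $\eta\equiv p$ and $\ell=p\star\delta$ with $0<\delta<1$, then*
$$\Lambda_\zeta(\ell)=\frac{H(p)}{H(p,\delta\vee p)}.$$

The threshold equals $1$ throughout $p<\ell\le2p(1-p)$, which explains the jump. Full proofs are in Appendix A.

## 4 MDL at the critical point

In this section $\lambda=1$ and $\eta\equiv p$. Fix $p<p_1<p_2<1/2$, depending only on $p$. Define
$$T_m^h=\binom m{k_0}\Big/\binom m{k_h},\qquad B_m^h(t)=\{k_0\le p_1m,\ k_h\le p_2m,\ T_m^h\ge t\}.$$

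**Lemma 4.1 (Pairwise threshold bounds).**

*(a) For all $h$, $m$ and $t>0$, we have $\delta_h\,\mathbb P(B_m^h(t))\le A(p)/(t\sqrt m)$.*

*(b) If $\delta_h\ge\delta_0>0$ and $t\ge e$, then $\mathbb P\big(\bigcup_mB_m^h(t)\big)\le A(p,\delta_0)/t$.*

**Proof idea of Theorem 1.2 and Proposition 1.3.** On typical samples, selecting $h$ forces $B_m^h(t)$ with $1/t=w_he^{C_m}/w_0$. Both bounds are linear in $1/t$, so Kraft's inequality sums them.

The two bounds differ by a factor $\sqrt m$, because a ratio that crosses its threshold is unlikely to be above it at a prescribed time. Random features attain both bounds. This produces the two different thresholds for the slack. Full proofs are in Appendix B.

## 5 Conclusion

Under random label noise, the worst-case limiting error of MDL has a closed form and a jump at $\lambda=1$. At the jump, MDL is uniformly consistent, with sample complexity exponential in the description length of the truth. Among noise profiles for which the reference classifier is Bayes optimal, only the constant ones make $\lambda=1$ safe on every instance.

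We have not treated the boundary $\lambda=\Lambda_\zeta(\ell)$ for nonconstant profiles, or PAC-Bayes selectors at the well-specified critical point.

## A Full proofs for the regularization path

**Proof of Lemma 3.1.** The set $\mathcal D_\ell$ is nonempty, closed, bounded and convex in $L^2(\zeta)$. The objective is convex, and it is continuous because $u\star\delta\in[u,1-u]$. So a minimizer $\delta^\circ$ exists.

Define the affine functional
$$G(\delta)=\mathbb E\big[W_{u\star\delta(\eta)}(N)/W_{\theta(\eta)}(N)\big].$$
The objective equals $-\mathbb E\ln W_{u\star\delta(\eta)}(N)$. Its derivative at $\delta^\circ$ in the direction $\delta-\delta^\circ$ is $1-G(\delta)$. Hence $G\le1$ on $\mathcal D_\ell$.

The function $\varphi(l)=\sup_{\mathcal D_l}G$ is finite, concave and nonincreasing on $(-\infty,\ell_{\max}]$. Let $-s\le0$ be a supergradient at $\ell$. By (2), the expectation in the lemma equals $G(\delta_h)$, and
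$$G(\delta_h)\le\varphi(L(h))\le1-s(L(h)-\ell)\le e^{-s(L(h)-\ell)}.$$

Since $H(\varepsilon,u)$ increases in $\varepsilon$ for $u<1/2$, the function $R(\cdot,\ell)$ is nonincreasing. Finally, put $x=1-2u$, so that
$$W_{u\star\delta}(N)=\tfrac12\big(1+x(1-2\delta)(1-2N)\big).$$
Using $\ln(1+y)\le y$ gives $F(u,\ell)\ge\ln2-x(1-2\ell)$. Also $H(p,u)=\ln2-x(1-2p)+O(x^2)$. Their difference is positive for small $x$, so $R(p,\ell)>0$. ∎

**Proof of Theorem 1.5(a).** For $\varepsilon>p$ we have $\bar H(\varepsilon)>H(p)$. For $\varepsilon\le p$, the hypothesis and the positivity of $R$ give a $u$ with
$$\lambda\big(F(u,\ell)-H(\varepsilon,u)\big)+\bar H(\varepsilon)>H(p).$$
Each of these conditions is open in $\varepsilon$. By compactness, there are a finite set $U\subset(0,1/2)$ and $\sigma>0$ such that, for all $\varepsilon\in[0,1]$,
$$\lambda\max_{u\in U}\big(F(u,\ell)-H(\varepsilon,u)\big)_++\bar H(\varepsilon)\ge H(p)+4\sigma.\tag{4}$$

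For each $u\in U$, take $\theta$ and $s$ from Lemma 3.1 and set
$$Z_u=\sum_hw_he^{ms(L(h)-\ell)}\prod_{i\le m}\frac{W_u(V_i^h)}{W_{\theta(\eta_i)}(N_i)},\qquad S_u=-\sum_{i\le m}\ln W_{\theta(\eta_i)}(N_i).$$
Then $\mathbb EZ_u\le1$, and $S_u$ is a sum of bounded i.i.d. variables with mean $F(u,\ell)$. By the Markov and Hoeffding inequalities, the bounds
$$\ln Z_u\le m\sigma/\lambda,\qquad S_u\ge m\big(F(u,\ell)-\sigma/\lambda\big),\qquad\bar H(\varepsilon_0)\le H(p)+\sigma$$
hold for all $u\in U$ outside an event of probability at most $Ae^{-cm}$. The constants depend only on $\zeta,\lambda,\ell$.

Jensen's inequality gives, simultaneously for all $Q$,
$$\mathrm{KL}(Q\|w)+\ln Z_u\ge ms\big(L(Q)-\ell\big)-mH(\varepsilon_Q,u)+S_u.$$
Combine this with (4) and $\mathrm{KL}(Q\|w)\ge0$. On the good event, every $Q$ with $L(Q)\ge\ell$ has
$$\tilde J_\lambda(Q)\ge m(H(p)+2\sigma),\qquad\text{while}\qquad\tilde J_\lambda(h_0)\le\lambda K_w(h_0)+m(H(p)+\sigma).$$
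By (3), neither type of selector can return such a $Q$ once $\sigma m>\lambda K_w(h_0)+C_m+2\ln(m+1)$.

Now take $\gamma$ small. The condition $\gamma m\ge1$ makes $m$ large enough to absorb $A$ and the logarithm, which gives (1). ∎

**Proof of Theorem 1.5(b).** Choose $a\in[0,p)$ with $\lambda R(a,\ell)+H(a)<H(p)$. Since $R(\cdot,\ell)$ is nonincreasing and $H$ is continuous, we may take $a>0$. Define $u$ by
$$\frac u{1-u}=\Big(\frac a{1-a}\Big)^{1/\lambda}.$$
The concave function $\varepsilon\mapsto\bar H(\varepsilon)-\lambda H(\varepsilon,u)$ has derivative zero at $a$. Therefore, for every $\varepsilon\in[0,1]$,
$$\lambda\big(F(u,\ell)-H(\varepsilon,u)\big)+\bar H(\varepsilon)\le\lambda R(a,\ell)+H(a)<H(p).\tag{5}$$

Take the feature instance for $\delta^\circ$ from Lemma 3.1. Set $w_0=1/2$, and share the remaining weight in proportion to $1/(j\ln^2(j+1))$. Every feature has error at least $\ell$.

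For one feature $h$, let
$$Z=\prod_{i\le m}W_u(V_i^h)/W_{\theta(\eta_i)}(N_i).$$
By (2), $Z$ has conditional mean one given $\mathcal N=(\eta_i,N_i)_{i\le m}$. Tilting by $Z$ gives a law $\tilde{\mathbb P}$ under which the examples remain i.i.d. and $\mathcal N$ keeps its distribution. Put $\tilde\varepsilon=\tilde{\mathbb P}(V^h_1=1)$ and
$$r=m^{-1}\tilde{\mathbb E}\ln Z=F(u,\ell)-H(\tilde\varepsilon,u)\ge0.$$

Fix $\sigma>0$ and let $G_m=\{|\varepsilon_h-\tilde\varepsilon|\le\sigma,\ \ln Z\le m(r+\sigma)\}$. Hoeffding's inequality makes $\tilde{\mathbb P}(G_m^c)$ exponentially small. By Markov's inequality, $\tilde{\mathbb P}(G_m\mid\mathcal N)\ge1/2$ outside an event of exponentially small probability. In that case,
$$\mathbb P(G_m\mid\mathcal N)\ge\tfrac12e^{-m(r+\sigma)}.$$
The features are conditionally independent. So the conditional probability that none of the first $\lceil e^{m(r+2\sigma)}\rceil$ satisfies $G_m$ is at most $\exp(-e^{m\sigma}/2)$. By Borel–Cantelli, almost surely,
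$$\limsup_m\frac1m\min_{j\ge1}J_\lambda(h_j)\le\lambda(r+2\sigma)+\max_{|\varepsilon-\tilde\varepsilon|\le\sigma}\bar H(\varepsilon).$$
By (5), this is below $H(p)$ for small $\sigma$. Since $J_\lambda(h_0)/m\to H(p)$, a selector with slack $o(m)$ eventually returns only features.

Suppose a PAC-Bayes selector returns $Q$, which puts mass $\omega$ on features with conditional law $Q'$. Then $\mathrm{KL}(Q\|w)\ge\omega\,\mathrm{KL}(Q'\|w)-\ln2$. Concavity of $\bar H$ gives
$$\tilde J_\lambda(Q)\ge(1-\omega)m\bar H(\varepsilon_0)+\omega\inf\tilde J_\lambda-\lambda\ln2.$$
Hence $(1-\omega)\big(m\bar H(\varepsilon_0)-\inf\tilde J_\lambda\big)\le C_m+\lambda\ln2$. The second factor on the left grows linearly, so $\omega\to1$. ∎

**Proof of Lemma 3.2.** Put $\bar\delta=\delta\vee p$, $\Gamma=H(p,\bar\delta)$ and $\kappa=H(p)/\Gamma\le1$. For constant noise,
$$F(u,\ell)=H\big(p,\,p\vee(u\star\delta)\big).$$
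Since $W_{u\star\bar\delta}\ge(1-u)W_{\bar\delta}$, we have $F(u,\ell)-H(0,u)\le\Gamma$. Letting $u\to0$ shows that $R(0,\ell)=\Gamma$. It remains to prove
$$R(\varepsilon,\ell)\ge\Gamma-H(\varepsilon)/\kappa\qquad(0<\varepsilon\le p).\tag{6}$$

If $\delta\le1/2$, take $u=\varepsilon$. Then $u\star\delta\ge\delta$, so $F(u,\ell)\ge\Gamma$, and (6) follows.

Now let $\delta>1/2$. Put $b=\delta/(1-\delta)$ and $x=u/(1-u)$. Direct substitution gives
$$F(u,\ell)-H(\varepsilon,u)=\Gamma-f(x)+\varepsilon\ln x,\qquad f(x)=p\ln(1+x/b)+(1-p)\ln(1+bx).$$
We claim that
$$\Delta(x):=\kappa^{-1}\ln(1+x^\kappa)-f(x)\ge0\qquad(0\le x\le1).$$
Given the claim, choosing $x^\kappa=\varepsilon/(1-\varepsilon)$ yields (6).

Put $\alpha=p/b+(1-p)b$ and $\beta=pb+(1-p)/b$. Then $\alpha\ge\beta$ and $\alpha\beta\ge1$, and
$$\frac{xf'(x)}{1-xf'(x)}=\frac{\alpha x+x^2}{1+\beta x}.$$
Thus $\Delta'(x)\le0$ exactly when $g(\ln x)\ge0$, where
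$$g(y)=(1-\kappa)y+\ln(\alpha+e^y)-\ln(1+\beta e^y).$$
The sign of $g''(\ln x)$ is that of $(\alpha\beta-1)(\beta x^2-\alpha)$, so $g$ is concave on $(-\infty,0]$. Also $g(0)\ge0$. Hence $\{y\le0:g(y)\ge0\}$ is an interval containing $0$.

It follows that $\Delta$ first increases and then decreases, so its minimum is at an endpoint. We have $\Delta(0)=0$ and $\Delta(1)=\Gamma(\ln2/H(p)-1)>0$. This proves the claim. ∎

**Proof of Theorem 1.1.** Here $\ell_{\max}=1-p$, and every classifier has error in $[p,1-p]$. It therefore suffices to consider $\ell\in(p,1-p)$. For $\lambda\ne1$, Lemma 3.2 gives $\lambda>\Lambda_\zeta(\ell)$ when $\ell>\ell_\lambda(p)$, and $\lambda<\Lambda_\zeta(\ell)$ when $\ell<\ell_\lambda(p)$. Apply Theorem 1.5. ∎

**Proof of Corollary 1.6.** For $0\le u<\bar\eta$, put
$$a_u=\mathbb E[\eta\wedge u],\qquad r_u=\mathbb EH(\eta)-\mathbb EH(\eta\wedge u)>0.$$
As $u$ varies, $a_u$ covers $[0,p)$. We show that $\sup_\ell\Lambda_\zeta(\ell)=\lambda_c$.

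For $u>0$, dropping the constraint in $F$ gives
$$R(a_u,\ell)\ge\mathbb EH(\eta,\eta\vee u)-H(a_u,u)=r_u.$$
Monotonicity of $R$ extends this to $u=0$. Hence $\Lambda_\zeta(\ell)\le\lambda_c$.

Conversely, let $\delta_u=(\eta-u)_+/(1-2u)$, so that $\eta=(\eta\wedge u)\star\delta_u$. For any $v\in(0,1/2)$, data processing gives
$$\mathbb EH(\eta,v\star\delta_u)\le\mathbb EH(\eta)+\mathbb E\,\mathrm{KL}(\eta\wedge u\,\|\,v)=r_u+H(a_u,v).$$
For $t\in(0,1)$, the function $\delta'=(1-t)\delta_u+t/2$ lies in $\mathcal D_\ell$ with $\ell=(1-t)p+t/2$. It also satisfies $W_{v\star\delta'}\ge(1-t)W_{v\star\delta_u}$. Hence $R(a_u,\ell)\le r_u-\ln(1-t)$. Letting $t\to0$ proves the identity, and Theorem 1.5 gives both consistency claims.

If $\eta$ is constant, every ratio defining $\lambda_c$ is $1$. Otherwise the ratio at $u=0$ exceeds $1$, by strict concavity. Concavity also shows that the ratio at $u$ lies between $H'(p)/H'(u)$ and $H(p)/(pH'(\bar\eta))$. Since $H'$ vanishes only at $1/2$, the last assertion follows. ∎

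**Proof of Theorem 1.4.** We first construct a short interpolator. Given $m,k,b$, draw functions $\{0,1\}^b\to\{0,1\}$ with independent Bernoulli$(k/m)$ values. One such function matches a given pattern of weight $k$ on $m$ distinct inputs with probability $e^{-mH(k/m)}$.

There are at most $2^{m(b+1)}$ choices of inputs and pattern. So some list of $\lceil m(b+1)e^{mH(k/m)}\rceil$ functions matches all of them, and exhaustive search finds such a list from $m,k,b$. Adding the appropriate member to $h_0$ modulo two gives an interpolator of description length $mH(\varepsilon_0)+O(\ln(mb_m))$. Thus, almost surely,
$$J_\lambda(\hat h_m)\le\lambda mH(\varepsilon_0)+o(m).\tag{7}$$

For each $u\in\{0,1/m,\dots,1\}$, consider
$$\sum_hw_h\prod_{i\le m}W_u(V_i^h)/W_{u\star\delta_h}(N_i),$$
with $0/0=0$. By (2), its mean is at most one. By Markov's inequality and Borel–Cantelli, all $m+1$ sums are eventually at most $m^3$. Taking $u=\varepsilon_h$ gives, simultaneously for all $h$,
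$$K_w(h)\ge m\big(H(\varepsilon_0,\varepsilon_h\star\delta_h)-H(\varepsilon_h)\big)-3\ln m.$$
Using (3) and $H\le\bar H$, we obtain
$$J_\lambda(h)/m\ge\lambda H(\varepsilon_0)+\lambda\,\mathrm{KL}(\varepsilon_0\|\varepsilon_h\star\delta_h)+(1-\lambda)\bar H(\varepsilon_h)-o(1).$$
For $h=\hat h_m$, comparison with (7) forces $\varepsilon_h\to0$ and $\varepsilon_h\star\delta_h\to p$. So $\delta_h\to p$ and $L(\hat h_m)\to2p(1-p)$. ∎

## B Full proofs for the critical point

Positive constants $A,c$ depend only on $p$ unless stated otherwise, and may change between occurrences.

Let $\beta_m^a$ be the mass function of $\mathrm{Bin}(m,a)$. We use three standard consequences of Stirling's formula:

1. For an absolute constant $A$, we have $\max_k\beta_m^a(k)\le A/\sqrt{ma(1-a)}$.
2. For fixed $a\in(0,1)$, we have $\beta_m^a(k)\asymp m^{-1/2}$ when $k=ma+O(\sqrt m)$.
3. For all $k$, we have $\beta_m^p(k)\le Am^{-1/2}e^{-(k-mp)^2/m}$.

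For a classifier with $\delta_h=\delta$, let $\rho_j$ be the mass function of the sum of independent $\mathrm{Bin}(m-j,\delta)$ and $\mathrm{Bin}(j,1-\delta)$ variables. Then
$$\mathbb P(k_h=j\mid N_1,\dots,N_m)=\frac{\binom mj}{\binom m{k_0}}\,\rho_j(k_0).\tag{8}$$
To see this, sum $\prod_iW_\delta(n_i\oplus v_i)$ over all strings $n$ of weight $k_0$ and $v$ of weight $j$. Summing first over $v$ gives $\binom m{k_0}$ times the left side of (8). Summing first over $n$ gives $\binom mj\rho_j(k_0)$.

**Proof of Lemma 4.1(a).** Let $k_0\le p_1m$ and $j\le p_2m$. The case $\delta=0$ is trivial. If $0<\delta\le1/2$, fact 1 gives $\rho_j(k_0)\le A/\sqrt{m\delta}$. If $\delta>1/2$, the mean of $\rho_j$ is at least $m/2$, so Hoeffding's inequality gives $\rho_j(k_0)\le e^{-cm}$. In both cases, $\delta\rho_j(k_0)\le A/\sqrt m$.

For $j\le p_2m$ we have $\binom m{j-1}/\binom mj\le p_2/(1-p_2)<1$. Hence those ratios $\binom mj/\binom m{k_0}$ that are at most $1/t$ sum to at most $A/t$. Now sum (8) over these $j$. ∎

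**Proof of Lemma 4.1(b).** We first show that, for every $n\ge1$,
$$\mathbb P\Big(\max_{n\le m\le2n}T_m^h\ge t\Big)\le A/t.\tag{9}$$

Define an auxiliary law $\mathbb P'$ as follows. Draw $q$ uniformly from $[0,1]$. Then draw independent i.i.d. sequences $D_i\sim\mathrm{Bernoulli}(\delta)$ and $V_i\sim\mathrm{Bernoulli}(q)$, and set $N_i=D_i\oplus V_i$. Since
$$\int_0^1q^j(1-q)^{m-j}\,dq=\frac1{(m+1)\binom mj},$$
the density on the first $m$ pairs $(D_i,N_i)$ is
$$\frac{d\mathbb P}{d\mathbb P'}=\frac{(m+1)\beta_m^p(k_0)}{T_m^h}.$$
Stop at the first $m\in[n,2n]$ with $T_m^h\ge t$. This bounds the left side of (9) by
$$t^{-1}\,\mathbb E'\max_{n\le m\le2n}(m+1)\beta_m^p(k_0).\tag{10}$$

Given $q$, the $N_i$ are i.i.d. with mean $r=q\star\delta$. Put $x=|r-p|$. By Hoeffding's maximal inequality, $|k_0-mr|\le nx/2$ for all $m\le2n$, except with probability at most $2e^{-nx^2/4}$. When this holds, $|k_0-mp|\ge mx/2$ throughout $[n,2n]$. By fact 3, the expectation in (10) is therefore at most
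$$A\sqrt n\int_0^1e^{-n(q\star\delta-p)^2/4}\,dq.$$
If $|1-2\delta|\ge\frac12-p$, a linear change of variable bounds this by a constant. Otherwise $|q\star\delta-p|\ge\frac12(\frac12-p)$ for every $q$, and it is again bounded. This proves (9).

Since $T_m^h\le2^m$, the event $B_m^h(t)$ requires $m\ge\ln t$. It also requires $k_h<k_0$. The difference $k_h-k_0$ is a sum of i.i.d. variables in $[-1,1]$ with mean at least $(1-2p)\delta_0$. Hence
$$\mathbb P(B_m^h(t))\le e^{-m(1-2p)^2\delta_0^2/2}.$$
For a suitable $A'=A'(p,\delta_0)$, the times $m>A'\ln t$ therefore contribute at most $A'/t$. The remaining times lie in a bounded number of intervals $[n,2n]$, and (9) applies to each. ∎

**Proof of Theorem 1.2.** Suppose $e^{C_m}/w_0\le m$, $k_0\le p_1m$ and $\hat h_m=h$. Comparing $h$ with $h_0$ gives
$$\binom m{k_h\wedge\lfloor m/2\rfloor}\le\frac{w_he^{C_m}}{w_0}\binom m{k_0}\le m\binom m{k_0}.$$
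For $m\ge m_0(p)$, this forces $k_h\le p_2m$. So $B_m^h(w_0e^{-C_m}/w_h)$ occurs. By Lemma 4.1(a),
$$\delta_h\,\mathbb P(\hat h_m=h,\ k_0\le p_1m)\le\frac{A\,w_he^{C_m}}{w_0\sqrt m}.\tag{11}$$
Summing over $h$ and adding $\mathbb P(k_0>p_1m)\le e^{-cm}$ proves (a). If $m<m_0$ or $e^{C_m}/w_0>m$, then (a) is trivial for large enough $A$.

For a fixed $h$ with $\delta_h>0$, the strong law gives
$$\big(J_1(h)-J_1(h_0)\big)/m\to\bar H(L(h))-H(p)>0.$$
So $h$ is selected only finitely often when $C_m=o(m)$. Under the hypothesis of (c), each term in (11) therefore tends to zero and is bounded by a constant times $w_h$. Dominated convergence proves (c).

For (b), let $C=\sup_mC_m$ and $t_h=w_0e^{-C}/w_h$, and fix $\delta_0>0$. We have $\sum_h1/t_h<\infty$, so $t_h\ge e$ for all but finitely many $h$. By Lemma 4.1(b) and Borel–Cantelli, only finitely many $h$ with $\delta_h\ge\delta_0$ ever satisfy $B_m^h(t_h)$. Each of these is selected finitely often, and eventually $k_0\le p_1m$. Hence $\delta_{\hat h_m}<\delta_0$ eventually. Let $\delta_0\to0$ along a sequence. ∎

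For the lower bounds, use the well-specified feature instance with $\delta=p/2$. Define $q\in(0,p)$ by $q\star\delta=p$, and put $I=H(p)-H(q)>0$. For a feature $h$, let
$$E_m(t)=\{k_0,k_h\le m/2,\ T_m^h\ge t\}.$$
Write $\mathcal N$ for the whole noise sequence.

**Lemma B.1 (The threshold bounds are attained).** *For large $n$, each statement below holds on an event determined by $\mathcal N$ of probability at least $1/2$.*

*(a) For a given $t\in[e^{nI},2e^{nI}]$, we have $\mathbb P(E_n(t)\mid\mathcal N)\ge c/(t\sqrt n)$.*

*(b) For a given $t\in[e^{3nI/2},2e^{3nI/2}]$, we have $\mathbb P\big(\bigcup_{n\le m\le2n}E_m(t)\mid\mathcal N\big)\ge c/t$.*

*Proof.* (a) Work on $|k_0-np|\le\sqrt n$, which has probability at least $3/4$. Let $j\le n/2$ be maximal with $\binom nj\le\binom n{k_0}/t$. The logarithm of the right side is $nH(q)+O(\sqrt n)$, so $j=nq+O(\sqrt n)$. Consecutive binomial coefficients have bounded ratio there, so $\binom nj\ge c\binom n{k_0}/t$.

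The mean of $\rho_j$ is $k_0+O(\sqrt n)$. By fact 2, the convolution defining $\rho_j(k_0)$ contains order $\sqrt n$ terms of order $1/n$. Thus $\rho_j(k_0)\ge c/\sqrt n$, and (8) gives the claim.

(b) Put
$$Z_m=\prod_{i\le m}\frac{W_q(V_i^h)}{W_p(N_i)}=T_m^h\,\frac{\beta_m^q(k_h)}{\beta_m^p(k_0)}.$$
By (2), this is a mean-one martingale conditionally on $\mathcal N$. Tilt by $Z_{2n}$ to obtain $\tilde{\mathbb P}$. The noise keeps its law, and the first $2n$ mistakes become i.i.d. Bernoulli$(q)$. Up to time $2n$, $\ln Z_m$ is a random walk with bounded steps and drift $I$.

By Kolmogorov's inequality, with $\tilde{\mathbb P}$-probability at least $8/9$,
$$|k_0-mp|\le3\sqrt n\quad\text{and}\quad|k_h-mq|\le3\sqrt n\tag{12}$$
for all $m\le2n$. For $m\in[n,2n]$, (12) and fact 2 imply $Z_m\le A_0T_m^h$ for a constant $A_0$.

Let $\tau$ be the first time that $Z_m\ge A_0t$. By the strong law, $\tilde{\mathbb P}(n\le\tau\le2n)\to1$. Let $G$ be the event that $n\le\tau\le2n$ and (12) holds at time $\tau$. For large $n$, we have $\tilde{\mathbb P}(G)\ge3/4$, and $G$ implies $E_\tau(t)$.

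Since $Z_\tau\le A_0t/p$,
$$\mathbb P(G\mid\mathcal N)=\tilde{\mathbb E}[\mathbf 1_G/Z_\tau\mid\mathcal N]\ge\frac p{A_0t}\,\tilde{\mathbb P}(G\mid\mathcal N).$$
By Markov's inequality, $\tilde{\mathbb P}(G\mid\mathcal N)\ge1/2$ with probability at least $1/2$. ∎

**Proof of Proposition 1.3.** Use the selector that returns the best-scoring feature whenever its score is at most $J_1(h_0)+C_m$, and returns $h_0$ otherwise. It has slack $C_m$. It returns a feature whenever some feature $h$ satisfies $E_m(t)$ with $t\ge w_0e^{-C_m}/w_h$. Its excess error is then $p(1-2p)/2$.

(a) Take $M=\lceil e^{mI+C_m}/(2w_0)\rceil$ features, each of weight $1/(2M)$. Their common threshold $t=2Mw_0e^{-C_m}$ lies in $[e^{mI},2e^{mI}]$. By Lemma B.1(a) and conditional independence, a feature is returned with probability at least
$$\frac12\Big(1-\exp\Big(-\frac{cM}{t\sqrt m}\Big)\Big)=\frac12\Big(1-\exp\Big(-\frac{c\,e^{C_m}}{2w_0\sqrt m}\Big)\Big).$$
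This proves (a).

For the other two parts, set $w_0=1/2$. Divide the features into groups $i\ge1$, where group $i$ has $M_i$ members sharing weight $2^{-i-1}$ equally.

(b) Choose $n_i\uparrow\infty$ with $e^{C_m}\ge4^i$ for all $m\ge n_i$, and put $M_i=\lceil2^ie^{3n_iI/2}\rceil$. Throughout $[n_i,2n_i]$, the threshold $t_i=2^{-i}M_i$ suffices for group $i$. By Lemma B.1(b), for large $i$ a feature is returned in this interval with probability at least $\frac12(1-e^{-c2^i})$. By the reverse Fatou lemma, features are returned infinitely often with probability at least $1/2$.

(c) Choose $n_i\uparrow\infty$ with $e^{C_{n_i}}\ge4^i\sqrt{n_i}$, and put $M_i=\lceil2^{-i}e^{n_iI+C_{n_i}}\rceil$. At time $n_i$, the threshold $t_i=2^ie^{-C_{n_i}}M_i$ lies in $[e^{n_iI},2e^{n_iI}]$ and satisfies $M_i/t_i\ge2^i\sqrt{n_i}$. By Lemma B.1(a), for large $i$ a feature is returned at time $n_i$ with probability at least $\frac12(1-e^{-c2^i})$. So convergence in probability fails. ∎
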